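\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\LCal}{\mathcal{L}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\DCal}{\mathcal{D}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{On the Convergence of Multi-Block ADMM\\ under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) with $N$ blocks when, between two multiplier updates, the blocks are updated in any order, sequentially or in parallel, each at least once and otherwise arbitrarily often. Suppose that all but one of the functions are strongly convex and that the subproblems are well posed. Let $L$ be the squared norm of the constraint matrix of the strongly convex blocks, scaled by their moduli. We show that if the penalty parameter is at most $c/(L\ln N)$, for an absolute constant $c$, and a KKT point exists, then the method converges under every schedule, with objective error and constraint violation $O(1/k)$ at the last iterate. Without a KKT point the residual still converges to the smallest possible one, and the method solves the nearest feasible problem whenever there is one. The hypotheses are essentially sharp. With two merely convex blocks, a changing order can cause divergence for every penalty. The worst-case penalty threshold has exact order $1/(L(\ln N)^{2/3})$ when each block is updated once per iteration, and the smaller exact order $\ln\ln N/(L\ln N)$ when polynomially many updates are allowed. In particular, additional exact block minimizations can turn a convergent ADMM into a divergent one.
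\end{abstract}

\section{Introduction}

This paper concerns the separable convex program
\begin{equation}\label{prob}
\min\ f(u):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\XCal_i,\ i=1,\ldots,N,
\end{equation}
where $N\ge2$, $u=(x_1,\ldots,x_N)$, $A_i\in\br^{p\times n_i}$, and the $f_i$ and $\XCal_i$ are closed and convex. With $r(u)=\sum_iA_ix_i-b$ and a penalty parameter $\gamma>0$, the augmented Lagrangian is
\[
\LCal_\gamma(u;\lambda)=f(u)-\ip{\lambda}{r(u)}+\frac\gamma2\|r(u)\|^2 .
\]
The standard multi-block ADMM minimizes $\LCal_\gamma$ over $x_1,\ldots,x_N$ in turn and then updates $\lambda$. Implementations often depart from this order. They reshuffle the blocks, sweep forward and backward, revisit the cheap blocks, or process several blocks at once. We treat all of these together.

A \emph{round} is a finite sequence $I_1,\ldots,I_T$ of subsets of $\{1,\ldots,N\}$ whose union is $\{1,\ldots,N\}$. It is \emph{simple} if the subsets are disjoint. Iteration $k$ starts from $(u^{k-1},\lambda^{k-1})$, picks a round, and performs
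\begin{equation}\label{admm}
\left\{\begin{array}{l}
\text{for } t=1,\ldots,T:\ \text{simultaneously for all } i\in I_t,\ \text{replace } x_i \text{ by a minimizer of}\\
\qquad \LCal_\gamma(\,\cdot\,;\lambda^{k-1}) \text{ over } x_i\in\XCal_i,\ \text{with the other blocks as they were before step } t;\\[2pt]
\text{call the result } u^k,\ \text{and set } r^k:=r(u^k),\quad \lambda^k:=\lambda^{k-1}-\gamma r^k .
\end{array}\right.
\end{equation}
The sequence of rounds is the \emph{schedule}. It may be random, adaptive or adversarial. There is no proximal term, correction step, damping of the multiplier, or inner accuracy test.

For the fixed cyclic order, Chen et al.\ \cite{CHYY} showed that ADMM can diverge when $N=3$; see also \cite{XW}. Han and Yuan \cite{HY} proved convergence when every $f_i$ is $\sigma_i$-strongly convex and $\gamma$ is below a bound of order $1/(N\max_iL_i)$, where $L_i=\|A_i\|^2/\sigma_i$. Our starting point is the paper of Lin, Ma and Zhang \cite{LMZ}, in which only $f_2,\ldots,f_N$ are strongly convex. Assuming a KKT point and a bound on $\gamma$ of order $1/(N^2\max_{i\ge2}L_i)$, they obtained the rate $O(1/k)$ for averaged iterates and $o(1/k)$ for the \emph{squared} residual of the last iterate. It was then found that $N-2$ strongly convex functions suffice for convergence in a fixed order \cite{CHY,LST,TY}. For two blocks, one of them strongly convex, and small $\gamma$, last-iterate rates $O(1/k)$ appear in \cite{DY,ZAK}. The behavior of the two-block method on infeasible problems is described in \cite{BGSB,RLY,BM}, using the nonexpansiveness of the Douglas--Rachford operator.

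Other schedules have mostly been analyzed one at a time. Random permutations give convergence in expectation on linear systems \cite{SLY}. A forward and backward sweep works when the revisited block has a linear objective \cite{STY}. Parallel updates work when proximal terms are added \cite{DLPY}. An arbitrary inner method may be used if it is run until an error criterion is met \cite{ES}. This leaves three questions. When does the unmodified method converge regardless of the schedule? How large may $\gamma$ be? How fast is the convergence?

{\bf Our contributions.} We show that the hypothesis of \cite{LMZ}, although it can be weakened for a fixed order, is the right one for arbitrary schedules. Let $f_2,\ldots,f_N$ be strongly convex, let the subproblems be well posed (Assumption~\ref{as:convex}), and put
\begin{equation}\label{def:L}
L:=\lambda_{\max}\Big(\sum_{i=2}^N\frac{A_iA_i^\top}{\sigma_i}\Big),\qquad
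\chi:=\min\Big\{\log_2(2N),\ \Big(\frac1L\sum_{i=2}^NL_i\Big)^{1/2}\Big\}.
\end{equation}
\begin{enumerate}
\item If $\gamma\le c/(L\chi)$ and a KKT point exists, then under every schedule the last iterate has objective error and constraint violation $O(1/k)$, and in fact $o(1/k)$ (Theorem~\ref{thm:rate}). We always have $L\chi\le\sum_{i\ge2}L_i$, and $L$ can be as small as $\max_{i\ge2}L_i$.
\item With the same penalty and no feasibility assumption, $r^k$ converges to the smallest possible residual. If that residual is attained, the method solves the correspondingly shifted problem. No multiplier is needed (Theorem~\ref{thm:infeas}).
\item If two blocks are merely convex, then a periodic sequence of permutations can cause divergence for every $\gamma>0$, even when $N=2$ (Theorem~\ref{thm:two}).
\item As $N\to\infty$, the largest bound on $\gamma L$ that guarantees convergence has the following order (Theorems~\ref{thm:rate} and~\ref{thm:sharp}).
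\begin{center}
\begin{tabular}{ll}
\hline
admissible rounds & threshold for $\gamma L$\\ \hline
all simple rounds & $\Theta\big((\ln N)^{-2/3}\big)$\\
at most $T$ steps, where $2N\le T\le N^{O(1)}$ & $\Theta(\ln\ln N/\ln N)$\\
all rounds & $\Omega(1/\ln N)$ and $O(\ln\ln N/\ln N)$\\ \hline
\end{tabular}
\end{center}
\end{enumerate}
We do not close the factor $\ln\ln N$ in the last row. Our absolute constants are not optimized, so for small $N$ and the cyclic order the penalty range of \cite{LMZ} is wider than ours.

Three ideas in the proofs come from earlier work. The dyadic decomposition in Lemma~\ref{lem:round} is that of the Rademacher--Menshov inequality. The exponentially weighted convexity inequalities in Lemma~\ref{lem:mono} are a form of the multipliers of Zames and Falb \cite{ZF}; see \cite{LRP} for their use in optimization. Oswald \cite{Os} used the logarithmic growth of triangular truncation to construct slow examples for one sweep of successive over-relaxation, and our divergent examples apply this effect recursively.

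{\bf Organization.} Section~\ref{sec:pre} states the assumptions and normalizes the problem. Section~\ref{sec:rate} proves the non-ergodic rate. Section~\ref{sec:infeas} treats problems without a KKT point. Section~\ref{sec:sharp} constructs the divergent examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

We set $f_i=+\infty$ outside $\XCal_i$, assume that each $f_i$ is proper, and start from a point $u^0\in\dom f$. The next two assumptions are in force in Sections~\ref{sec:rate} and~\ref{sec:infeas}.

\begin{assumption}\label{as:convex}
For $i=2,\ldots,N$, the function $f_i$ is strongly convex with modulus $\sigma_i>0$. The function
\[
\psi(y):=\inf\{f_1(x_1):A_1x_1-b=y\}
\]
is proper and closed, and the infimum is attained whenever it is finite.
\end{assumption}

The condition on $\psi$ makes the $x_1$-subproblems solvable. It holds, for example, if $A_1$ is injective or $f_1$ is coercive. We exclude the trivial case $L=0$. Note that $\chi\ge1$.

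\begin{assumption}\label{as:gamma}
With $c>0$ the absolute constant fixed in Lemma~\ref{lem:round}, one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma L\le c/\chi$;
\item[(b)] every round has at most $T$ steps, where $T\ge3$, and $\gamma L\le c\ln\ln T/\ln T$;
\item[(c)] every round is simple, and $\gamma L\le c\chi^{-2/3}$.
\end{enumerate}
\end{assumption}

{\bf Normalization.} Divide $f$ and $\lambda$ by $\gamma$, and use $\sqrt{\sigma_i/\gamma}\,x_i$ as the $i$-th variable for $i\ge2$. This leaves the algorithm unchanged and gives $\gamma=\sigma_2=\cdots=\sigma_N=1$. In these units let
\[
x=(x_2,\ldots,x_N),\qquad F(x)=\sum_{i\ge2}f_i(x_i),\qquad A=[A_2,\ldots,A_N],\qquad \ell=\|A\|^2 .
\]
Then $\ell$ is the original value of $\gamma L$. We replace the first block by $y=A_1x_1-b$ and write $w=(y,x)$, so that
\[
f(w)=\psi(y)+F(x),\qquad r(w)=y+Ax,\qquad \LCal(w;\lambda)=f(w)-\ip{\lambda}{r(w)}+\tfrac12\|r(w)\|^2 .
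\]
For $k\ge1$ we have $f(w^k)=f(u^k)$. The function $\LCal(\cdot\,;\lambda)$ is $1$-strongly convex in each block. It is also $1$-strongly convex in $w$ for the norm $(\|x\|^2+\|y+Ax\|^2)^{1/2}$. Hence
\[
q(\lambda):=\min_w\LCal(w;\lambda)
\]
is finite and concave on $\br^p$.

{\bf Notations.} For any sequence, $\Delta z^k=z^k-z^{k-1}$. The conjugates of $F$ and $\psi$ are $F^*$ and $\psi^*$. The decrease achieved by round $k$ is
\[
d_k:=\LCal(w^{k-1};\lambda^{k-1})-\LCal(w^k;\lambda^{k-1}).
\]

\section{Non-Ergodic Convergence Rate of ADMM}\label{sec:rate}

The schedule enters the analysis only through the following lemma. It bounds the error left at the end of a round by the decrease achieved during the round.

\begin{lemma}\label{lem:round}
If the absolute constant $c$ is small enough, there is a number $K\ge1$ with $K\ell\le1/36$ such that the following holds. For every $k\ge1$ there are $p^k\in\partial\psi(y^k)$ and $s^k\in\partial F(x^k)$ for which $\xi^k:=p^k-\lambda^k$ and $e^k:=s^k-A^\top\lambda^k$ satisfy
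\begin{equation}\label{errors}
\|e^k\|^2\le Kd_k,\qquad \|\xi^k\|^2\le K\ell d_k,\qquad \|\Delta y^k\|^2\le4d_k .
\end{equation}
One may take $K=48$ in case (a), and $K=1/(36\ell)$ in cases (b) and (c).
\end{lemma}

\begin{proof}
We may assume $\ell\le1/36$. Let $w(0),\ldots,w(T_k)$ be the successive points of round $k$, and put
\[
\delta_t=w(t)-w(t-1),\qquad \pi(t)=\lambda^{k-1}-r(w(t)),\qquad \DCal(m,n)=\Big(\sum_{m<t\le n}\|\delta_t\|^2\Big)^{1/2}.
\]
Let $O$ be the matrix $[I,A]^\top[I,A]$ with its $N$ diagonal blocks set to zero. Then $\|O\|\le\sqrt\ell+\ell<1/3$. The change of $\LCal$ in step $t$ equals the sum of the changes that the blocks of $I_t$ would produce separately, plus $\frac12\delta_t^\top O\delta_t$. That sum is at most $-\frac12\|\delta_t\|^2$, so
\begin{equation}\label{descent}
\DCal(0,T_k)^2\le3d_k .
\end{equation}
Define $\hat y(t)=\operatorname{prox}_\psi(\lambda^{k-1}-Ax(t))$ for every $t$. The optimality conditions of step $t$ are
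\begin{equation}\label{opt}
y(t)=\hat y(t-1)\ \text{ if } 1\in I_t,\qquad
s_i(t):=A_i^\top\pi(t)+(O\delta_t)_i\in\partial f_i(x_i(t))\ \text{ if } i\in I_t,\ i\ge2 .
\end{equation}
Let $M_j$ be the least constant such that $\|x(n)-x(m)\|\le M_j\DCal(m,n)$ whenever $0\le n-m\le2^j$. Put $M=\max_jM_j\le\sqrt{T_k}$ and
\[
S_j=\min\{M_0+\cdots+M_j,\ \chi M\}.
\]

\emph{Step 1: sampling at block-dependent times.} Fix $m\le n$ with $n-m\le2^j$, and times $t_i\in[m,n]$ for some of the blocks $i\ge2$. Let $z(t)$ be either $Ax(t)$ or $\hat y(t)$. In both cases $\|z(t)-z(t')\|\le\sqrt\ell\|x(t)-x(t')\|$. We claim that
\begin{equation}\label{sample}
\Big(\sum_i\|A_i^\top(z(t_i)-z(m))\|^2\Big)^{1/2}\le\ell S_j\DCal(m,n).
\end{equation}
The binary expansion of $t_i-m$ splits $(m,t_i]$ into intervals of the form $(m+a2^h,m+(a+1)2^h]$, with at most one interval for each level $h=0,\ldots,j$. The intervals of one level are disjoint, and $\sum_i\|A_i^\top g\|^2\le\ell\|g\|^2$ for every vector $g$. Level $h$ therefore contributes at most $\ell M_h\DCal(m,n)$ to the left side of \eqref{sample}. This proves the bound with $M_0+\cdots+M_j$.

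Next, sort the times $t_i$ and apply the same decomposition to their ranks. There are now at most $\log_2(2N)$ levels, each contributing at most $\ell M\DCal(m,n)$. Finally, estimating each term of \eqref{sample} separately gives the bound $(\sum_{i\ge2}\|A_i\|^2)^{1/2}\sqrt\ell M\DCal(m,n)$. These two estimates prove the bound with $\chi M$, and the claim follows.

Let $t'$ be the first update of $y$ in $(m,n]$, if there is one. Then $y(t_i)-y(m)$ is either zero or equal to
\[
\big(y(t')-y(t'-1)\big)+\big(\hat y(t_i'-1)-\hat y(t'-1)\big),
\]
where $t_i'$ is the last update of $y$ up to time $t_i$. Apply \eqref{sample} to $Ax$ on $[m,n]$ and to $\hat y$ on $[t'-1,n]$. We obtain
\begin{equation}\label{sample-pi}
\Big(\sum_i\|A_i^\top(\pi(t_i)-\pi(m))\|^2\Big)^{1/2}\le(\sqrt\ell+2\ell S_j)\DCal(m,n).
\end{equation}
If each $t_i\in(m,n]$ is an update time of block $i$, then \eqref{opt} and $2\sqrt\ell+\ell\le\frac12$ give
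\begin{equation}\label{sample-s}
\Big(\sum_i\|s_i(t_i)-A_i^\top\pi(m)\|^2\Big)^{1/2}\le(\tfrac12+2\ell S_j)\DCal(m,n).
\end{equation}

\emph{Step 2: a recursion for $M_j$.} Suppose that the first and last updates of block $i\ge2$ in $(m,n]$ occur at $t_i^-$ and $t_i^+$. By strong convexity,
\[
\|x_i(n)-x_i(m)\|\le\|(\delta_{t_i^-})_i\|+\|s_i(t_i^+)-s_i(t_i^-)\| .
\]
Two applications of \eqref{sample-s} yield
\begin{equation}\label{recursion}
M_j\le2+4\ell S_j .
\end{equation}
Let $J=\lceil\log_2T_k\rceil$ and $U=2+4\ell S_J$, so that $M\le U$.

In case (a) we may assume $8\ell\chi\le1$. Then $M\le U\le2+M/2$, and hence $U\le4$.

In case (b), the numbers $V_j=2+4\ell(M_0+\cdots+M_j)$ satisfy $V_j\le V_{j-1}+4\ell V_j$, with $V_{-1}=2$. Since $(1-4\ell)^{-1}\le2^{7\ell}$, we get $U\le V_J\le2(4T)^{7\ell}$.

In case (c) each block moves only once, so $M\le1$ and $U\le2+4\ell\chi$.

In the three cases, $3\ell U^2$ is at most
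\[
48c,\qquad 24c\,(\ln T)^{14c-1}\ln\ln T,\qquad 24c+96c^3,
\]
respectively. Each is at most $1/36$ for a small absolute $c$. Thus the stated values of $K$ satisfy $K\ge3U^2$ and $K\ell\le1/36$.

\emph{Step 3: the errors.} Let $s_i^k$ be $s_i(t)$ at the last update of block $i$. Since $\pi(T_k)=\lambda^k$, \eqref{sample-pi} and \eqref{sample-s} give $\|e^k\|\le U\DCal(0,T_k)$. If $y$ is last updated at step $t$, take $p^k=\lambda^{k-1}-y^k-Ax(t-1)$. Then $\xi^k=A(x(T_k)-x(t-1))$ has norm at most $\sqrt\ell\,U\DCal(0,T_k)$. Separating the first update of $y$ as in Step 1 gives $\|\Delta y^k\|\le(1+\sqrt\ell\,U)\DCal(0,T_k)$. Now \eqref{errors} follows from \eqref{descent}.
\end{proof}

In the rest of this section and in Section~\ref{sec:infeas}, $C$ denotes constants that depend only on $K$.

As in \cite{LMZ}, the non-ergodic rate will come from a quantity that is monotone and summable. Ours uses exponential averages of the past. Let $\alpha=4K$ and $\beta=\alpha/(1+\alpha)$. For any sequence define
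\[
\bar z^1=z^1,\qquad \bar z^k=\beta\bar z^{k-1}+(1-\beta)z^k .
\]
Then $\bar z^k=\sum_{j\le k}\omega_{kj}z^j$ with nonnegative weights that sum to one, and $z^k-\bar z^k=\alpha\Delta\bar z^k$ for $k\ge2$. Put $\mu^1=\lambda^1+\alpha r^1$, and $\mu^j=\lambda^j$ for $j\ge2$. By induction,
\begin{equation}\label{mubar}
\lambda^k-\bar\mu^k=-\alpha\bar r^k .
\end{equation}
From now on let $z^k=Ax^k$, $a^k=y^k-\bar y^k$ and $h^k=z^k-\bar z^k$. Define the nonnegative numbers
\begin{align*}
\Phi_k&=\sum_{j\le k}\omega_{kj}\big[F(x^k)+F^*(A^\top\mu^j)-\ip{\mu^j}{z^k}\big],&
\eta_k&=\sum_{j\le k}\omega_{kj}\|s^j-A^\top\mu^j\|^2,\\
\Psi_k&=\sum_{j\le k}\omega_{kj}\big[\psi(y^j)+\psi^*(p^k)-\ip{p^k}{y^j}\big],&
\Omega_k&=\Phi_k+\tfrac12\eta_k,
\end{align*}
and set
\begin{align*}
E_k&=\Omega_k+\beta\Psi_k+\tfrac14d_k+\tfrac12\|r^k\|^2+\tfrac\alpha2\big(\|r^k-a^k\|^2-\|h^k\|^2\big),\\
Z_k&=\Omega_k+\Psi_k+d_k+\|a^k\|^2+\|h^k\|^2 .
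\end{align*}
None of these definitions refers to a solution of \eqref{prob}.

\begin{lemma}\label{lem:mono}
For $k\ge1$,
\begin{equation}\label{E-bounds}
\tfrac14d_k+\tfrac12\|r^k\|^2+\tfrac\alpha2\|r^k-a^k\|^2\le E_k\le C(\|r^k\|^2+Z_k).
\end{equation}
For $k\ge2$ we have $Z_k\le C(E_{k-1}-E_k)$. In particular $E_k$ is non-increasing, and $\sum_{k>m}Z_k\le CE_m$ for $m\ge1$. Moreover, $E_1\le C(\|r^1\|^2+d_1)$.
\end{lemma}

\begin{proof}
Let $\hat x(\mu)=\nabla F^*(A^\top\mu)$. For $s\in\partial F(x)$, strong convexity gives
\begin{equation}\label{gap}
\tfrac12\|x-\hat x(\mu)\|^2\le F(x)+F^*(A^\top\mu)-\ip{\mu}{Ax}\le\tfrac12\|s-A^\top\mu\|^2 .
\end{equation}
Compare both $x^k$ and $x^j$ with $\hat x(\mu^j)$, and use $\alpha\ell\le1/9$. This gives
\begin{equation}\label{h-bound}
\|h^k\|^2\le\ell\sum_{j\le k}\omega_{kj}\|x^k-x^j\|^2\le\ell(4\Phi_k+2\eta_k)\le\frac{4}{9\alpha}\Omega_k ,
\end{equation}
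which implies \eqref{E-bounds}. The bound on $E_1$ holds because $\Psi_1$, $a^1$ and $h^1$ vanish, and $\Omega_1\le\|e^1-\alpha A^\top r^1\|^2$.

Let $k\ge2$. The definition of $d_k$ and the inequality $\psi(y^k)-\psi(y^{k-1})\ge\ip{p^{k-1}}{\Delta y^k}$ give
\[
F(x^k)-F(x^{k-1})\le-d_k-\ip{\xi^{k-1}}{\Delta y^k}+\ip{\lambda^{k-1}}{\Delta z^k}-\tfrac12\Delta\|r^k\|^2 .
\]
By \eqref{gap},
\[
\Phi_k\le\beta\big[\Phi_{k-1}+F(x^k)-F(x^{k-1})-\ip{\bar\mu^{k-1}}{\Delta z^k}\big]+\tfrac{1-\beta}2\|e^k\|^2 .
\]
Divide by $\beta$, and use \eqref{mubar} and $\alpha\Delta\eta_k=\|e^k\|^2-\eta_k$. We obtain
\begin{equation}\label{ineq-x}
\Delta\Omega_k+\frac{\Omega_k}\alpha+\tfrac12\Delta\|r^k\|^2\le-d_k+\frac{\|e^k\|^2}\alpha-\ip{\xi^{k-1}}{\Delta y^k}-\alpha\ip{\bar r^{k-1}}{\Delta z^k}.
\end{equation}
In $\Psi_k$ the term $j=k$ vanishes. Also $\psi^*(p^k)-\psi^*(p^{k-1})\le\ip{y^k}{\Delta p^k}$. Hence
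\begin{equation}\label{ineq-y}
\Psi_k-\beta\Psi_{k-1}\le\beta\ip{y^k-\bar y^{k-1}}{\Delta p^k}=\ip{a^k}{\Delta\xi^k-r^k}.
\end{equation}
The terms involving $r$ on the right sides of \eqref{ineq-x} and \eqref{ineq-y} combine through the identity
\begin{equation}\label{identity}
\alpha\ip{\bar r^{k-1}}{\Delta z^k}+\ip{r^k}{a^k}
=\tfrac\alpha2\Delta\big(\|r^k-a^k\|^2-\|h^k\|^2\big)+\theta\big(\|a^k\|^2-\|h^k\|^2\big),
\end{equation}
where $\theta=1+\frac1{2\alpha}\in[1,\frac98]$. To verify it, note that $a^k=\alpha\Delta\bar y^k$ and $r^k-a^k=\bar y^k+z^k$, and add the relations
\begin{align*}
\ip{\bar y^{k-1}}{\Delta z^k}+\ip{z^k}{\Delta\bar y^k}&=\Delta\ip{\bar y^k}{z^k},\\
\ip{y^k}{\Delta\bar y^k}&=\tfrac12\Delta\|\bar y^k\|^2+\tfrac\theta\alpha\|a^k\|^2,\\
\ip{\bar z^{k-1}}{\Delta z^k}&=\Delta\ip{\bar z^k}{z^k}-\tfrac12\Delta\|\bar z^k\|^2-\tfrac\theta\alpha\|h^k\|^2 .
\end{align*}
By \eqref{errors} and \eqref{h-bound}, the remaining terms satisfy
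\begin{gather*}
\frac{\|e^k\|^2}\alpha\le\frac{d_k}4,\qquad
|\ip{\xi^{k-1}}{\Delta y^k}|\le\frac{d_k}4+\frac{d_{k-1}}9,\\
\ip{a^k}{\Delta\xi^k}\le\frac{\|a^k\|^2}2+\frac{d_k+d_{k-1}}{36},\qquad
\theta\|h^k\|^2\le\frac{\Omega_k}{2\alpha}.
\end{gather*}
Adding \eqref{ineq-x} and \eqref{ineq-y}, and adding $\frac14\Delta d_k$ to both sides, we conclude that
\[
E_{k-1}-E_k\ge\frac{\Omega_k}{2\alpha}+(1-\beta)\Psi_k+\frac12\|a^k\|^2+\frac29d_k .
\]
Together with \eqref{h-bound}, this proves the lemma.
\end{proof}

The next lemma relates the iterates to the dual function.

\begin{lemma}\label{lem:dual}
For $k\ge1$ and $n>m\ge1$,
\begin{gather}
\LCal(w^k;\lambda^{k-1})\le q(\lambda^{k-1})+Kd_k,\label{inexact}\\
\sum_{k=m+1}^n\|r^k\|^2\le q(\lambda^n)-q(\lambda^m)+CE_m .\label{ascent}
\end{gather}
\end{lemma}

\begin{proof}
The pair $(\xi^k,e^k)$ is a subgradient of $\LCal(\cdot\,;\lambda^{k-1})$ at $w^k$. By strong convexity and \eqref{errors},
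\[
\LCal(w^k;\lambda^{k-1})-q(\lambda^{k-1})\le\tfrac12\|\xi^k\|^2+\tfrac12\|e^k-A^\top\xi^k\|^2\le Kd_k .
\]
Now put $\Lambda_k=\LCal(w^k;\lambda^k)$. Then $\Delta\Lambda_k=\|r^k\|^2-d_k$, and \eqref{inexact} gives
\[
q(\lambda^k)\le\Lambda_k\le q(\lambda^k)+(K+1)d_{k+1}.
\]
Summing over $k$ and using $\sum_{k>m}d_k\le CE_m$ proves \eqref{ascent}.
\end{proof}

We can now state the rate, in the original units. A \emph{KKT point} is a pair $(u^*,\lambda^*)$ such that $r(u^*)=0$ and $u^*$ minimizes $f-\ip{\lambda^*}{r(\cdot)}$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:convex} and~\ref{as:gamma} hold, let $(u^*,\lambda^*)$ be a KKT point, and put
\[
D^2=\frac1\gamma\|\lambda^1-\lambda^*\|^2+\gamma\|r^1\|^2+\LCal_\gamma(u^0;\lambda^0)-\LCal_\gamma(u^1;\lambda^0).
\]
Then the iterates of ADMM \eqref{admm} satisfy, for all $k\ge2$,
\[
\|r^k\|\le\frac{CD}{\sqrt\gamma\,k},\qquad
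\sum_{i=2}^N\frac{\sigma_i}2\|x_i^k-x_i^*\|^2\le f(u^k)-f(u^*)-\ip{\lambda^*}{r^k}\le\frac{CD^2}k .
\]
The constant $C$ is absolute in case (a), and depends only on $\gamma L$ in cases (b) and (c). Moreover, $\lambda^k$ converges to a dual solution, $A_1x_1^k\to A_1x_1^*$, and
\[
|f(u^k)-f(u^*)|=o(1/k),\qquad \Big\|\sum_{i=1}^NA_ix_i^k-b\Big\|=o(1/k).
\]
\end{theorem}

\begin{proof}
We work in normalized units. We have $\max q=q(\lambda^*)=f(u^*)$. Put $G_k=q(\lambda^*)-q(\lambda^k)\ge0$. By \eqref{ascent} and Lemma~\ref{lem:mono},
\begin{equation}\label{level1}
\sum_{k>m}\|r^k\|^2\le G_m+CE_m,\qquad \sum_{k>m}E_k\le C(G_m+E_m).
\end{equation}
Next, $q(\lambda^*)\le\LCal(w^k;\lambda^*)=\LCal(w^k;\lambda^{k-1})+\ip{\lambda^{k-1}-\lambda^*}{r^k}$. With \eqref{inexact} this gives
\begin{equation}\label{fejer}
G_{k-1}+\tfrac12\|\lambda^k-\lambda^*\|^2\le\tfrac12\|\lambda^{k-1}-\lambda^*\|^2+Kd_k+\tfrac12\|r^k\|^2 .
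\end{equation}
Let $D_m^2=\|\lambda^m-\lambda^*\|^2+E_m$. Sum \eqref{fejer} over $k>m$, apply \eqref{level1}, and move the resulting term $\frac12G_m$ to the left side. We obtain
\[
\sum_{k\ge m}(G_k+E_k)\le CD_m^2,\qquad \sup_{k\ge m}D_k\le CD_m .
\]
Hence some $m'\in[m,2m]$ has $G_{m'}+E_{m'}\le CD_m^2/m$. By the monotonicity of $E_k$ and \eqref{level1},
\begin{equation}\label{E-rate}
mE_{3m}\le\sum_{k>m'}E_k\le CD_m^2/m .
\end{equation}
Since $D_m\le CD_1\le CD$, it follows that $\|r^k\|^2+d_k\le4E_k\le CD^2/k^2$. By \eqref{inexact},
\begin{equation}\label{obj}
f(w^k)-f(u^*)-\ip{\lambda^*}{r^k}\le\ip{\lambda^{k-1}-\lambda^*}{r^k}+Kd_k\le CD^2/k .
\end{equation}
The lower bound on the left side of \eqref{obj} follows from the strong convexity of $F$.

The sequence $\lambda^k$ is bounded and $G_k\to0$, so it has a cluster point $\lambda^\infty$ that maximizes $q$. Inequalities \eqref{fejer} and \eqref{E-rate} hold with $\lambda^\infty$ in place of $\lambda^*$. The error terms in \eqref{fejer} are summable, so $\lambda^k\to\lambda^\infty$. For this choice $D_m\to0$, and \eqref{E-rate} gives $E_k=o(1/k^2)$. The remaining assertions follow from the first inequality in \eqref{obj} and from $y^k=r^k-Ax^k$.
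\end{proof}

\begin{remark}
The order $1/k$ in the uniform bound cannot be improved. Take $N=2$, $\gamma=1$, $b=0$, $\XCal_1=\{0\}$, $f_2(x)=x^2/2$ and $A_2=\sqrt{c/k}$, and start from $u^0=0$, $\lambda^0=1$. Then $D=O(1)$, and $r^k=(c/k)(1+c/k)^{-k}\ge ce^{-c}/k$.
\end{remark}

\section{Convergence of ADMM without a KKT Point}\label{sec:infeas}

Lemmas~\ref{lem:round}--\ref{lem:dual} do not use a solution of \eqref{prob}. They therefore apply when the problem has no multiplier, or no feasible point. Let $\mathcal R=\{r(u):u\in\dom f\}$, and let $v$ be the point of least norm in the closure of this convex set.

\begin{theorem}\label{thm:infeas}
Under Assumptions~\ref{as:convex} and~\ref{as:gamma}, the iterates of ADMM \eqref{admm} satisfy $r^k\to v$. Moreover:
\begin{enumerate}
\item[(i)] If $v\in\mathcal R$, then problem \eqref{prob} with $b$ replaced by $b+v$ has a solution $u^\circ$, and
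\[
\|r^k-v\|=o(1/\sqrt k),\quad f(u^k)\to f(u^\circ),\quad A_1x_1^k\to A_1x_1^\circ,\quad x_i^k\to x_i^\circ\ \ (i\ge2).
\]
This covers every feasible problem, with $v=0$.
\item[(ii)] If $v\notin\mathcal R$, then $f(u^k)\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $g\in\mathcal R$ satisfies
\begin{equation}\label{proj}
\ip{v}{g-v}\ge0,\qquad \|g-v\|^2\le\|g\|^2-\|v\|^2 .
\end{equation}
By Lemma~\ref{lem:mono}, $E_k$ converges, $r^k$ is bounded and $Z_k\to0$. Thus $E_k-\frac{1+\alpha}2\|r^k\|^2\to0$, and $\|r^k\|$ converges.

Take any $w\in\dom f$ and let $g=r(w)$. Then $q(\lambda^n)\le\LCal(w;\lambda^1)+\sum_{k=2}^n\ip{r^k}{g}$. By \eqref{ascent},
\begin{equation}\label{cesaro}
\sup_n\sum_{k=2}^n\big(\|r^k\|^2-\|g\|^2\big)\le2\sup_n\sum_{k=2}^n\ip{r^k}{r^k-g}<\infty .
\end{equation}
So $\lim\|r^k\|\le\|g\|$ for every $g\in\mathcal R$, and \eqref{proj} gives $r^k\to v$.

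The function $\LCal(\cdot\,;0)$ is closed and coercive. Any subsequence along which $f(w^k)$ is bounded above is therefore bounded, and its cluster points lie in $\dom f$ and have residual $v$. This proves (ii).

Now let $v\in\mathcal R$. By strong convexity of $\LCal(\cdot\,;0)$, the shifted problem has a unique solution $w^\circ$ in the variables $(y,x)$. By \eqref{cesaro} with $g=v$, the numbers $\tau_k=\|r^k\|^2-\|v\|^2\ge\|r^k-v\|^2$ are summable. Put $E_k'=E_k-\frac{1+\alpha}2\|v\|^2$. Since $r^k-a^k=\bar y^k+z^k\in\mathcal R$, \eqref{E-bounds} and the definition of $E_k$ give, for $k\ge2$,
\[
\tfrac12\tau_k\le E_k'\le C(\tau_k+Z_k)-\alpha\ip{v}{a^k}=C(\tau_k+Z_k)-\alpha^2\Delta\ip{v}{\bar y^k}.
\]
The sequence $\ip{v}{\bar y^k}$ is bounded below, by \eqref{proj} with $g=\bar y^k+z^1$. Hence the non-increasing sequence $E_k'$ is summable, and $\tau_k=o(1/k)$.

Finally, \eqref{inexact} and $q(\lambda^{k-1})\le\LCal(w^\circ;\lambda^{k-1})$ imply
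\[
f(w^k)-f(w^\circ)\le\ip{\lambda^{k-1}}{r^k-v}+Kd_k\le\Big\langle\lambda^0-\sum_{j=1}^{k-1}(r^j-v),\,r^k-v\Big\rangle+Kd_k,
\]
where the second inequality uses \eqref{proj}. The sum has norm $O(\sqrt k)$, so the right side tends to zero. Thus $w^k$ is bounded, and by lower semicontinuity each of its cluster points solves the shifted problem. This proves (i).
\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}

We first show that a second merely convex block cannot be allowed.

\begin{theorem}\label{thm:two}
For every $N\ge2$ there are a problem \eqref{prob} and a periodic schedule of permutations with the following properties. The problem has a unique KKT point, $f_1=f_2=0$, and $f_3,\ldots,f_N$ are strongly convex. For every $\gamma>0$, the iterates of ADMM \eqref{admm} are unbounded for some starting point.
\end{theorem}

\begin{proof}
For $i\ge3$ take $A_i=0$ and $f_i(x_i)=x_i^2/2$. Let $b=0$, and let $A_1,A_2\in\br^2$ be unit vectors at angle $\vartheta=\pi/40$. In this proof $c=\cos\vartheta$ and $s=\sin\vartheta$. Rescaling $\lambda$ reduces to $\gamma=1$.

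After a round, let $a$ be the value of whichever of $x_1,x_2$ was updated first, and let $a'$ be the value of the other. Let $\mu$ be the inner product of $\lambda$ with the column of the block updated first. Its inner product with the other column is zero. The next round gives
\begin{align*}
\text{same order:}\quad&a_+=\mu-ca',&&a'_+=-ca_+,&&\mu_+=c(a'-a'_+);\\
\text{reversed order:}\quad&a_+=-ca,&&a'_+=\mu+c^2a,&&\mu_+=c(s^2a-\mu).
\end{align*}
Thus $a'=-ca$ after a repetition of the order, and $a'=-(a+\mu)/c$ after a reversal. On $(a,\mu)$, a reversal, a repetition following a reversal, and a repetition following a repetition act respectively by
\[
S=-c\begin{pmatrix}1&0\\-s^2&1\end{pmatrix},\qquad
R'=\begin{pmatrix}1&2\\-s^2&2c^2-1\end{pmatrix},\qquad
R=c(cI+sJ),\quad J=\begin{pmatrix}0&1/(cs)\\-cs&0\end{pmatrix}.
\]
Since $J^2=-I$, we have $R^{20}=c^{20}J$. Let one period consist of $40$ reversals followed by $21$ repetitions. Then
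\[
|\operatorname{tr}(R^{20}R'S^{40})|=c^{60}\big[(1+40\cos2\vartheta)\tan\vartheta+\sin2\vartheta\big]>0.8\cdot3>2 .
\]
So the map over one period has an eigenvalue of modulus greater than one.
\end{proof}

We turn to the penalty bounds. The plan is to build a matrix close to the identity and a round that rotates one error vector with almost no loss of energy. The multiplier update then amplifies that vector. We work over $\bc$. Identifying $\bc$ with $\br^2$ gives real problems with two-dimensional blocks.

A \emph{system} $(H,W,\phi,\mu)$ consists of a positive definite Hermitian matrix $H$, a finite word $W$ in the coordinates that contains each of them, and an eigenpair
\[
M\phi=\mu\phi,\qquad \phi^*H\phi=1,\qquad \mu\ne1 .
\]
Here $M$ is the linear map that minimizes $x^*Hx$ exactly along the coordinates listed in $W$, one after another. It is nonexpansive in the $H$-norm. To a system we attach the numbers
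\[
v=\frac1{1-\mu},\qquad \varepsilon=\frac{1-|\mu|^2}{|1-\mu|^2}=2\operatorname{Re}v-1\ge0 .
\]
The number $\varepsilon$ is the energy lost per unit of squared displacement.

\begin{lemma}\label{lem:couple}
Let $(H,W,\phi,\mu)$ be a system and let $h=H\phi$. Let $B=(b_{l-j})_{j,l=0}^{m-1}$ be a Hermitian circulant matrix with $b_0=0$ and $I+B\succ0$. Put
\[
H'=I\otimes H+B\otimes hh^*,
\]
and let $W'$ run $W$ on the copies $0,\ldots,m-1$ in turn. Suppose that $\mu'=\rho^m\ne1$ and that $v'=1/(1-\mu')$ satisfies
\begin{equation}\label{secular}
v=v'\Big(1+\sum_{s=1}^{m-1}b_s\rho^s\Big).
\end{equation}
Let $\zeta$ be $(\rho^j)_{j=0}^{m-1}$ divided by its norm. Then $(H',W',\phi',\mu')$ is a system, where $\phi'$ is a multiple of $\zeta\otimes\phi$, and $\varepsilon'=\varepsilon/(1+\zeta^*B\zeta)$.
\end{lemma}

\begin{proof}
The matrix $H'$ is congruent to $I+B\otimes gg^*$, where $g=H^{1/2}\phi$ is a unit vector. Hence $H'\succ0$. At a point $z\otimes\phi$ the energy is $z^*(I+B)z$. As a function of copy $j$ alone, the energy has matrix $H$ and minimizer $-(Bz)_j\phi$. Running $W$ on that copy therefore changes $z_j$ by
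\[
\Delta z_j=-\big(z_j+(Bz)_j\big)/v,
\]
and lowers the energy by $\varepsilon|\Delta z_j|^2$.

Start from $z_j=\rho^j$, and suppose that the entries before $j$ have already been multiplied by $\rho^m$. Then $(Bz)_j=\rho^j\sum_sb_s\rho^s$, so \eqref{secular} gives $\Delta z_j=(\mu'-1)\rho^j$. By induction $\zeta\otimes\phi$ is an eigenvector with eigenvalue $\mu'$. Adding up the energy losses gives $(1-|\mu'|^2)(1+\zeta^*B\zeta)=\varepsilon|1-\mu'|^2$.
\end{proof}

We will solve \eqref{secular} only in discs on which $|v'|\ge2$. There we take $\rho=\exp(m^{-1}\log(1-1/v'))$, which is analytic in $v'$ and satisfies $|\rho-1|=O(1/(m|v'|))$.

\begin{lemma}\label{lem:systems}
Fix an integer $t\ge10$. For all sufficiently small $\delta>0$ there are two systems that satisfy
\begin{equation}\label{good}
\|H-I\|\le2\delta,\qquad 1-|\mu|^2\le2\delta,\qquad t/3\le|v|\le2\delta^{-1/2}.
\end{equation}
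In the first, $W$ is a permutation of length $\exp(O(\delta^{-3/2}))$. In the second, $W$ has length $\exp(O(t\delta^{-1}\ln\delta^{-1}))$.
\end{lemma}

\begin{proof}
\emph{The basic step.} Let $\tau\ge10$, and take a system with $\varepsilon\le1$ and $|v|\le\tau$. Put
\[
k_0=\lceil\delta^{-2}\rceil,\qquad m=4k_0\lceil e^{8\tau/\delta}\rceil,\qquad \omega=e^{2\pi i/m}.
\]
For a real number $g$, let $g_k=-g$ and $g_{-k}=g$ for $k_0\le k\le m/4$, and let $g_k=0$ for the other residues modulo $m$. Set $b_s=m^{-1}\sum_kg_k\omega^{sk}$. Then $B$ is Hermitian, has zero diagonal, and has eigenvalues $g_k$. Summing the geometric series turns \eqref{secular} into
\[
v=v'+\frac1m\sum_k\frac{g_k}{1-\rho\omega^k}.
\]
Replacing $\rho$ by $1$ changes $1/(1-\rho\omega^k)$ by $O(m/k^2)$. Also $1/(1-\omega^k)=\frac12+\frac i2\cot(\pi k/m)$. The equation is therefore
\[
v'=v+ig\Sigma+O(|g|/k_0),\qquad
\Sigma:=\frac1m\sum_{k=k_0}^{m/4}\cot\frac{\pi k}m\ge\sum_{k=k_0}^{m/4}\frac1{4k}\ge\frac{2\tau}\delta .
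\]
Choose $g\in[-\delta,\delta]$ with $\operatorname{Im}v+g\Sigma=\tau$. By Rouch\'e's theorem there is a solution within distance $1$ of $\operatorname{Re}v+i\tau$. The $k$-th Fourier coefficient of $\zeta$ is $O(1/|k|)$ for $k_0\le|k|\le m/4$. Lemma~\ref{lem:couple} thus yields a system with
\begin{equation}\label{step}
\tau-1\le|v'|\le\tau+2,\qquad \varepsilon'\le\frac{\varepsilon}{1-\delta},\qquad \|B\|\le\delta,\qquad \|B\zeta\|=O(\delta^2).
\end{equation}

\emph{The first system.} The trivial system has $H=1$, a single update, $\mu=0$ and $v=\varepsilon=1$. Apply the basic step to it with $\tau=\delta^{-1/2}$. Since $1-|\mu'|^2=\varepsilon'/|v'|^2$, \eqref{good} follows from \eqref{step}.

\emph{The second system.} Start again from the trivial system. Apply the basic step with $\tau=t$, and then replace $W'$ by $W'W'$, which squares $\mu'$. Since $|1-\mu'|\le1/9$, the resulting system has
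\[
\varepsilon''=\varepsilon'\,\frac{1+|\mu'|^2}{|1+\mu'|^2}\le0.6\,\varepsilon,\qquad
\frac t3\le|v''|=\frac{|v'|}{|1+\mu'|}\le t .
\]
The operation can thus be repeated. After $n=O(\ln\delta^{-1})$ repetitions we have $\varepsilon\le\delta$, and the word has length $(2m)^n$.

It remains to show that the norms of the $n$ couplings do not add up. Let $G=H-I$ and $\nu=\|G\phi\|/\|\phi\|$, and assume inductively that $\|G\|\le2\delta$. From $G'(\zeta\otimes\phi)=\zeta\otimes G\phi+B\zeta\otimes h$ and \eqref{step} we get $\nu'\le\nu+O(\delta^2)$.

Let $\Pi$ be the orthogonal projector onto $h$. Since $Gh=HG\phi$, we have $\|G\Pi\|\le2\nu$. So $G$ is within $4\nu$ of $(I-\Pi)G(I-\Pi)$. Diagonalizing $B$ and using $\|h\|^2\le1+2\delta$, we obtain
\[
\|G'\|\le\max_{|g|\le\delta}\|G+ghh^*\|\le\max\{\|G\|,\ \delta(1+2\delta)\}+4\nu .
\]
Throughout the construction, therefore, $\nu=O(n\delta^2)$ and $\|G\|\le\delta+O(n^2\delta^2)\le2\delta$.
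\end{proof}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_0$ such that the following holds for all sufficiently large $N$. Suppose that
\[
\text{(i)}\quad \ell\ge C_0(\ln N)^{-2/3}\qquad\text{or}\qquad\text{(ii)}\quad \ell\ge C_0\frac{\ln\ln N}{\ln N}.
\]
Then there are a problem \eqref{prob} with $N$ strongly convex quadratic blocks and a KKT point, a penalty with $\gamma L=\ell$, and a round of single-block steps, such that ADMM \eqref{admm} with this round in every iteration has unbounded iterates for some starting point. In case (i) the round is a permutation. In case (ii) it has at most $2N$ steps.
\end{theorem}

\begin{proof}
Let $t$ be a large absolute constant, let $\delta$ be small in terms of $t$, and put $\kappa=t\delta$. All implied constants below are absolute.

\emph{A final coupling.} Take a system satisfying \eqref{good}. Apply Lemma~\ref{lem:couple} with $m=t$ and $b_1=\cdots=b_{t-1}=\delta$. Equation \eqref{secular} reads $v=v'(1+O(\kappa))$, and $\kappa|v|\to0$ as $\delta\to0$. By Rouch\'e's theorem it has a solution with $|v'-v|\le1$. For this solution,
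\[
1-|\mu'|^2=O(\delta),\qquad |1-\mu'|\ge\sqrt\delta/3,\qquad \|\zeta-\mathbf 1/\sqrt t\|=O(1/t).
\]
Let $\Pi$ now be the orthogonal projector onto $\phi'$. Since $B=\delta(\mathbf 1\mathbf 1^\top-I)$ and $h=\phi+O(\delta)$, we have
\[
H'=I+\kappa\Pi+O(\delta),\qquad H'\succ\sigma I,\quad\text{where }\sigma:=1-4\delta .
\]

\emph{The problem.} Let each coordinate be a block, and take
\[
f_i(x_i)=\tfrac\sigma2|x_i|^2,\qquad A=(H'-\sigma I)^{1/2},\qquad b=0,\qquad \gamma=1 .
\]
Then $\|A\|^2/\sigma\le2\kappa$. Use the round $W'$, and let $M$ be its linear map. In terms of $\xi=(H')^{-1}A^*\lambda$, one iteration is
\[
x_+=\xi+M(x-\xi),\qquad \xi_+=\xi-Px_+,\qquad P:=I-\sigma(H')^{-1}=\kappa\Pi+O(\delta).
\]
Eliminating $\xi$ shows that a number $z$ with $|z|>1$ is an eigenvalue of this iteration if $I+\Theta(z)P$ is singular, where
\[
\Theta(z)=\frac z{z-1}I-z(zI-M)^{-1}.
\]

\emph{An unstable eigenvalue.} Let $z=\mu'(1+\kappa s)$ with $|s-1|\le\frac12$. For large $t$ we have $|z|\ge1+\kappa/3$. As $M$ is nonexpansive in the $H'$-norm, $\|\Theta(z)\|=O(1/\kappa)$. Since $M\Pi=\mu'\Pi$,
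\[
\kappa\,\Theta(z)\Pi=\Big(\frac{\kappa z}{z-1}-\frac{1+\kappa s}s\Big)\Pi=\Big(-\frac1s+O(t\sqrt\delta)\Big)\Pi .
\]
Consequently, uniformly on the disc,
\[
I+\Theta(z)P=I-\Pi/s+O(1/t).
\]
On the circle $|s-1|=\frac12$ we have $\|(I-\Pi/s)^{-1}\|\le3$. For large $t$, every matrix on the segment joining $I-\Pi/s$ to $I+\Theta(z)P$ is therefore invertible on this circle. By the argument principle, $\det(I+\Theta(z)P)$ has as many zeros in the disc as $\det(I-\Pi/s)=1-1/s$, namely one. So the iteration has an eigenvalue of modulus greater than one.

\emph{Counting blocks.} In case (i), use the first system of Lemma~\ref{lem:systems} with $\delta=C_1(\ln N)^{-2/3}$. In case (ii), use the second with $\delta=C_1\ln\ln N/\ln N$. For a large absolute $C_1$ and all large $N$, the word $W'$ has length at most $N-2$. Take $C_0=2tC_1$, so that $\ell\ge2\kappa$.

Add one block with objective $x^2/2$ and its own constraint $\sqrt\ell\,x=0$. This makes $\gamma L=\ell$. Then add blocks with $A_i=0$ and objective $x_i^2/2$, one of them as block $1$, until there are $N$ blocks. Update each added block once. The round has the stated form, and the unstable eigenvalue remains.
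\end{proof}

\begin{remark}
Theorems~\ref{thm:rate} and~\ref{thm:sharp} together give the table in the introduction. For large $N$, the problem in case (ii) with $\ell=C_0\ln\ln N/\ln N$ also satisfies the penalty bound of Assumption~\ref{as:gamma}(c). On this one problem, with one penalty, ADMM converges under every schedule of simple rounds, and diverges when certain blocks are minimized more often.
\end{remark}

\section{Conclusions}\label{sec:concl}

When all but one of the blocks are strongly convex and the subproblems are well posed, a penalty of order $1/(L\ln N)$ makes multi-block ADMM converge under every schedule. The last iterate has the rate $O(1/k)$ when a KKT point exists, and the residual identifies the distance to feasibility in general. With a second merely convex block, no bound on the penalty gives such a guarantee. We also determined the order of the best penalty bound for simple rounds and for rounds of polynomial length, and the two orders differ.

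Two questions remain open. For rounds of unrestricted length, our bounds on the threshold differ by a factor $\ln\ln N$. By Theorem~\ref{thm:rate} in case (b), a divergent family with $\gamma L=O(1/\ln N)$ would need rounds of superpolynomial length. It would also be useful to know the best constants, since those in Lemma~\ref{lem:round} are too conservative to guide the choice of $\gamma$ in practice.

\end{document}
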